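# Linear Swarms Force Linear Features: A Classification of Data Mixing Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Data mixing methods train a swarm of proxy models and regress their scores on the mixture weights. Olmix (Chen et al., 2026) found empirically that $3(m+1)$ runs are enough for $m$ domains and that log-linear regression works best. We determine what must be true of a training pipeline for such prescriptions to hold on every domain set. We allow any pipeline that samples its training sequences independently from the mix, treat any distribution over sequences as a possible domain, and first let each run return the exact expected score.

For any single $m\ge10$, the mixing law can be learned from $3(m+1)$ runs *if and only if* the score depends on the training distribution through at most three linear features. This is the first level of a hierarchy. If $K<\binom{m+k}{k+1}$ runs suffice at one $m\ge2$, then the score is a polynomial in at most $kK$ averages over $k$-tuples of sequences, and $O(M^k)$ runs suffice for every number $M$ of domains. These thresholds are sharp up to one run and do not depend on the model, the training length or the vocabulary.

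For a fixed swarm, finding the best mix under all repetition caps is as hard as learning the law, up to doubling the number of domains. Under derivative bounds, approximate structure follows even when a fixed swarm only ranks mixes approximately. Finally, a smooth score whose laws fit in $m+1$ parameters, in every choice of units, is a linear, exponential, power or logarithmic function of one linear feature.

## 1 Introduction

The score of a language model (LM) depends on the proportions of web text, code and other domains in its training data. This dependence is called a *mixing law*. The usual way to learn it is to train a swarm of small proxy models on different mixes and fit a regression (Liu et al., 2025; Ye et al., 2025).

Chen et al. (2026) studied this procedure while developing Olmo 3. They recommend a swarm of at least $3(m+1)$ runs for $m$ domains, in contrast to earlier expectations of quadratic growth, together with the law $c+\exp(A^\top p)$. They also observe that domains do not stay fixed. Datasets are added, removed, revised and partitioned, and their mixture reuse method merges several datasets into one virtual domain. The same recommendations are applied after each change.

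This last observation has strong consequences. On one fixed domain set, a mixing law can be almost any function. But partitioning and merging can produce any distribution as a domain, so the laws of all domain sets are slices of a single function of the training distribution. We use this constraint to solve two problems.

**P1: The swarm size problem (§3).** There are about $m^2/2$ pairs of domains that could interact. For which pipelines can a linear swarm nevertheless be enough, and what other swarm sizes are possible? We assume only that training sequences are sampled independently from the mix. The first three findings concern exact expected scores.

1. *What determines the swarm size?* Up to one run, the cost of learning the law is the dimension of the set of possible laws. A Dirichlet swarm attains it even against adaptive methods. Using a fixed swarm only to find optimal mixes under repetition caps is essentially no cheaper (Theorem 1).
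2. *When does a linear swarm suffice?* For $m>c(c+3)/2$, a budget of $c(m+1)$ runs suffices exactly when the score is a function of $c$ linear features of the data (Theorem 2).
3. *What happens otherwise?* There is a threshold for each order of interaction. Falling below it at one value of $m$ determines the form of the score on all distributions and bounds the swarm size for every number of domains (Theorem 3).
4. *Does exactness matter?* Under derivative bounds, a small fixed swarm that ranks mixes approximately forces the same structure approximately (Theorem 4).

**Table 1.** Consequences of Theorems 1–3 at $m=24$, the number of web topics in Olmix.

| If every 24-domain law can be learned exactly in | then the score is a function of at most | and $M$ domains need at most |
|---|---|---|
| fewer than 47 runs | 1 linear feature | $M+1$ runs |
| fewer than 69 runs | 2 linear features | $2M+1$ runs |
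| fewer than 90 runs | 3 linear features | $3M+1$ runs |
| fewer than 300 runs | 23 linear features | $23M+1$ runs |
| fewer than 2600 runs | 5198 pairwise features | $O(M^2)$ runs |

**P2: The regression family problem (§4).** Many regression families have been proposed. Which can remain correct as domains evolve?

1. We classify the smooth scores whose laws fit in an $(m+1)$-parameter family that allows changes of units. There are four forms, and the log-linear law is one of them (Theorem 5).
2. We show that keeping the exact law up to date costs $r$ or $r+1$ runs per new domain, where $r$ is the number of linear features. The upper bound uses a known score function and fixed reference data (Corollary 2).

## 2 Related Work

**Mixing laws.** Existing methods use boosted trees (Liu et al., 2025), exponentials (Ye et al., 2025) or power laws (Ge et al., 2025; Kang et al., 2025). Chen et al. (2026) compare these empirically, and their analysis of mixture reuse assumes the log-linear law. Baniecki et al. (2026) prove optimality results for swarm design under a linear law, and Mao and Du (2026) study designs for Scheffé polynomials. Dai and Zheng (2026) and Wu et al. (2026) derive scaling behavior from particular models of learning. These works start from a law or a learner. We start from the number of runs and derive the form of the law.

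**Recovering functions from few values.** Functions of a few linear forms can be learned from few evaluations (Fornasier et al., 2012). Theorems 2 and 4 are converses, in the spirit of the Pitman–Koopman–Darmois theorem on sufficient statistics. The dimension counting in Theorem 1(a) is standard, and the $2d+1$ bound in Theorem 1(b) follows Sontag (2002). Our use of the Borsuk–Ulam theorem comes from nonlinear widths (DeVore et al., 1989). Theorem 4(a) also uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).

**Restrictions of polynomials.** The closest mathematical results are the universality of high-rank polynomials (Kazhdan and Ziegler, 2020) and the shift and unirationality theorems for GL-varieties (Draisma, 2019; Bik et al., 2021). They show that a polynomial whose restrictions do not fill the space of all polynomials of its degree is built from boundedly many polynomials of lower degree. Qualitative decompositions and polynomial growth at fixed degree belong to that theory. Its bounds depend on the degree, which here is the number of training sequences, over a million for an Olmix proxy. Theorem 3 gives a sharp threshold for each target degree, at a single $m$, with an explicit feature count that is independent of the original degree. Patel et al. (2020) study the different question of when linear sections of a hypersurface vary maximally.

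Our proof of Theorem 3 combines two known devices. One orders derivatives as in differential dimension polynomials and generic initial ideals (Kolchin, 1973; Galligo, 1974). The other shifts to a generic point and expands in a power series, as in work on algebraic dependence (Kumar and Saraf, 2017; Pandey et al., 2018).

## 3 The Swarm Size Problem

We set up the model (§3.1) and relate swarm size to a dimension (§3.2). We then characterize linear swarms (§3.3), larger swarms (§3.4) and approximate methods (§3.5).

### 3.1 Background

**Pipelines.** Let $\Omega$ be a finite set of $N$ possible training sequences, and let $\Delta$ be the set of distributions on $\Omega$. A *pipeline* draws $R$ sequences independently from $x\in\Delta$, trains a model on them, and reports one real score, such as bits-per-byte on a task. Training and evaluation are arbitrary and may be random. If $\ell(z_1,\dots,z_R)$ is the finite mean score given the sample, the expected score is
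$$
f(x)=\sum_{z_1,\dots,z_R\in\Omega}\ell(z_1,\dots,z_R)\,x_{z_1}\cdots x_{z_R}.
$$
Thus $f$ is a polynomial. Theorems 1–3 use nothing else about the pipeline. One may also take $\Omega$ to be a collection of data shards, from which the pipeline then samples sequences.

**Domains and laws.** A *domain set* is a tuple $D=(D_1,\dots,D_m)\in\Delta^m$. A mix $p\in\triangle^{m-1}$ gives the training distribution $Dp=\sum_jp_jD_j$. The *law* of $D$ is $f_D(p)=f(Dp)$. The laws $\{f_D:D\in\Delta^m\}$ form a semialgebraic set of polynomials, whose dimension we denote by $d(m)$.

**Features.** A *feature of order $k$* is a function
$$
Q(x)=\mathbb E_{z_1,\dots,z_k\sim x}\,h(z_1,\dots,z_k).
$$
Equivalently, it is a polynomial of degree at most $k$ on $\Delta$. A *linear feature* has order one, so it is the average of a number attached to each sequence. The *rank* $r$ of $f$ is the least number of linear features of which $f$ is a function.

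**Goal.** A method knows $f$ but not $D$. A run at the mix $p$ returns $f_D(p)$. We study two costs.

- $K(m)$ is the least number of runs with which a method outputs $f_D$ with probability one for every $D\in\Delta^m$. The method may be adaptive and randomized, and is Borel measurable.
- $K_{\rm opt}(m)$ is the least size of a fixed swarm whose scores determine a minimizer of $f_D$ over $\{p\in\triangle^{m-1}:p\le u\}$, for every $D$ and every feasible vector of caps $u\ge0$.

The second cost models the Olmix configuration, in which the swarm is unconstrained and repetition caps enter during optimization. Giving the method $f$ amounts to giving it the correct regression family, which only strengthens our lower bounds.

### 3.2 Swarm Size Is a Dimension

Our first result reduces both costs to $d$. See Appendix A.2 for the proof.

**Theorem 1 (Swarm size).** *For every pipeline:*

*(a) $d(m)\le K(m)\le d(m)+1$. Independent Dirichlet mixes attain the upper bound. A method with fewer than $d(m)$ runs fails with probability one on almost every domain set.*

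*(b) For $1\le a\le m-2$,*
$$
(m-a-1)\max\Big\{\min(a,r),\frac{d(a)}a\Big\}\le K_{\rm opt}(m)\le 2d(m)+1 .
$$
*In particular, $K_{\rm opt}(2m+1)\ge d(m)$.*

By part (b), a small swarm that only selects mixes already bounds $d$. The structure theorems below therefore apply to such swarms too.

### 3.3 Linear Swarms

If $f$ has rank $r$, each domain is described by $r$ numbers, so a linear swarm suffices. The next result shows that this is the only way it can suffice. See Appendix A.3 for the proof.

**Theorem 2 (Linear swarms force linear features).** *For a pipeline of rank $r$, with $s=\min(r,m)$,*
$$
sm-\binom s2\le d(m)\le rm .
$$
*For every $r$ there is a pipeline attaining the lower bound. Consequently, for each integer $c\ge1$:*

*(a) If $m>c(c+3)/2$, then $K(m)\le c(m+1)$ if and only if $r\le c$.*

*(b) If $m>c^2+4c+2$ and $K_{\rm opt}(m)\le c(m+1)$, then $r\le c$.*

With the Olmix multiplier $c=3$, part (a) applies from $m=10$ and part (b) from $m=24$. Suppose that one swarm of 75 runs always finds the optimal capped mix of 24 domains. Then every sequence can be assigned three numbers whose averages determine the expected score under *every* training distribution. This includes any distribution obtained by filtering or reweighting the data.

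### 3.4 Larger Swarms

A general polynomial of degree $k+1$ on $\triangle^{m-1}$ has $\binom{m+k}{k+1}$ coefficients. The score $f$ may have far higher degree. Even so, this count is the exact point below which features of order $k$ explain everything. See Appendix A.4 for the proof.

**Theorem 3 (The hierarchy).** *Let $k\ge1$. Suppose that a pipeline satisfies*
$$
d(m)<\binom{m+k}{k+1}
$$
*for one $m\ge2$. Then there are features $Q_1,\dots,Q_s$ of order $k$, with $s\le k\,d(m)$, and a polynomial $\varphi$ such that*
$$
f(x)=\varphi\big(Q_1(x),\dots,Q_s(x)\big)\qquad\text{for all }x\in\Delta .
$$
*Hence $d(M)\le k\,d(m)\binom{M+k-1}{k}$ for every $M$.*

*The threshold is sharp: there are pipelines with $d(m)=\binom{m+k}{k+1}$ for which such a representation requires arbitrarily large $s$.*

To describe growth rates, let $\Omega$ be countably infinite, and define $d(m)$ and $K(m)$ as suprema over its finite subsets.

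**Corollary 1 (Integer exponents).** *For a pipeline on a countably infinite $\Omega$ with nonconstant $f$, there is an integer $1\le k\le R$ such that $K(m)=\Theta(m^k)$. Every positive integer occurs for some pipeline.*

Thus no such pipeline has exact swarm size of order $m\log m$ or $m^{3/2}$.

### 3.5 Approximate Ranking

In practice, proxy results are judged by how well they order mixes. We say that a deterministic method *ranks to within $\eta>0$* on $m$ domains if, for every $D\in\Delta^m$, its output correctly orders all pairs $p,q$ with $|f_D(p)-f_D(q)|>\eta$. Any regression with uniform error at most $\eta/2$ has this property.

We measure changes of distribution in total variation, $\|w\|=\frac12\|w\|_1$, and give derivatives the induced multilinear norm. See Appendix A.5 for the proof of the following result.

**Theorem 4 (Stability).**

*(a) Suppose that $\|\nabla^2f\|\le L$ on $\Delta$, that $c\ge1$ is an integer, and that $K<(c+1)(m-c-2)$. If a fixed swarm of $K$ runs on $m$ domains ranks to within $\eta\le L/2$, then there are linear features $Q_1,\dots,Q_c$ and a function $\varphi$ with*
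$$
\sup_{x\in\Delta}\big|f(x)-\varphi(Q_1(x),\dots,Q_c(x))\big|\le(c+1)^2\sqrt{2L\eta}.
$$
*The same holds for a deterministic adaptive method that tolerates arbitrary errors of size at most $\delta>0$ in its scores. In that case, replace $\eta$ by $\eta/\rho$ in the bound and in the condition $\eta\le L/2$, where $\rho=\min\{1,\sqrt{8\delta/L}\}$.*

*(b) For all $m\ge2$, $k\ge1$ and $B,\varepsilon>0$, there is an $\eta>0$, independent of $N$ and $R$, with the following property. Suppose that $\|\nabla^jf\|\le B^j$ on $\Delta$ for all $j\ge0$. If a fixed swarm of $K<\binom{m+k}{k+1}$ runs on $2m+1$ domains ranks to within $\eta$, then $f$ is uniformly within $\varepsilon$ of a polynomial in at most $kK$ features of order $k$.*

For $K=3(m+1)$ and $m\ge24$, part (a) again gives three features. They are explicit: each is the influence of a sequence on the score, measured at one of three reference distributions.

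## 4 The Regression Family Problem

### 4.1 Problem Setup

Proposed laws are idealizations and need not be polynomials, so in §4.1–4.2 we allow any $C^\infty$ function $f$ on $\Delta$. A *regression family with $n$ parameters* is a collection $\{F_\theta:\theta\in\Theta\subseteq\mathbb R^n\}$ of functions on $\triangle^{m-1}$ such that $\theta\mapsto F_\theta(p)$ is locally Lipschitz for each $p$.

We call the family *valid for $f$* if it contains $\beta f_D+\kappa$ for all $D\in\Delta^m$, $\beta>0$ and $\kappa\in\mathbb R$. A valid family survives changes of domains, changes of units and subtraction of a baseline.

Validity is restrictive. For example, the versions of BiMix and AutoScale tested in Olmix have the form $\sum_jg_j(p_j)$. If every four-domain law has this form, then $\nabla^2f(Dp)[D_1-D_2,D_3-D_4]=0$. Taking $D=(x+w,x-w,x+w',x-w')$ and uniform $p$ shows that $f$ is linear.

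### 4.2 Minimal Laws

The log-linear family has $m+1$ parameters. We find all laws that are equally economical, using only the case $m=3$. See Appendix B.1 for the proof.

**Theorem 5 (The four minimal laws).** *Let $f$ be $C^\infty$ on $\Delta$. If some four-parameter family on three domains is valid for $f$, then $f$ has one of the forms*
$$
Q,\qquad \kappa+\beta e^{Q},\qquad \kappa+\beta Q^{\tau},\qquad \kappa+\beta\log Q,
$$
*where $Q$ is a linear feature and $\beta,\tau\ne0$. In the last two forms $Q>0$, except that $Q$ may be arbitrary when $\tau$ is a positive integer. Conversely, each such $f$ has a valid family with at most $m+1$ parameters for every $m$.*

The first form is the law of LinMix (Baniecki et al., 2026), and the second is the law of Olmix. The only alternatives are a power or a logarithm of one weighted sum of the mixture weights.

### 4.3 Cost of a Domain Update

We return to pipelines. Here a run may also mix in reference distributions whose contents are known. See Appendix B.2 for the proof.

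**Corollary 2 (Evolving domains).** *Consider a pipeline with known $f$ of rank $r$ and exact scores. For any sequence of Add, Remove, Partition and Revise updates fixed in advance, the law can be maintained with probability one using $r+1$ runs per initial or newly created domain, and none per removed domain. No method maintains the law on all sequences with fewer than $r$ runs per such domain.*

The same number $r$ therefore governs both the initial swarm size and the cost of an update, which Olmix treats as separate problems.

## 5 Discussion

We showed that a bound on swarm size, if it holds across domain sets, determines how the score can depend on the data.

**Limitations.** First, the hypotheses quantify over domain sets. Experiments on a few corpora do not verify them, so we do not claim that real LMs have rank three. We identify what a general $3(m+1)$ guarantee would require. Second, we study one score at a time under independent sampling, which leaves out curricula and effects of finite dataset size beyond the caps. Third, our upper bounds use exact scores and a known $f$, so they do not account for noise or model fitting. Fourth, Theorem 4 has no matching converse, and the $\eta$ in part (b) comes from compactness and is not explicit. Finally, our lower bounds do not cover adaptive methods that seek only one good mix.

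**Future work.** An explicit bound in Theorem 4(b) would make the higher levels quantitative under approximation. The first level can already be tested. A well-conditioned $4\times4$ matrix of influences, for four data changes at four reference mixes, rules out accurate ranking on all domain sets by a fixed swarm of $3(m+1)$ runs when $m\ge24$ (Lemma 6).

## References

- H. Baniecki, P. Biecek, M. Pawelczyk. LinMix: Data mixing as linear domain attribution. arXiv:2610.37390, 2026.
- A. Bik, J. Draisma, R. Eggermont, A. Snowden. The geometry of polynomial representations. arXiv:2105.12621, 2021.
- M. F. Chen et al. Olmix: A framework for data mixing throughout LM development. arXiv:2602.12237, 2026.
- R. Dai, S. Zheng. Explaining data mixing scaling laws. arXiv:2606.08167, 2026.
- R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- J. Draisma. Topological Noetherianity of polynomial functors. *J. Amer. Math. Soc.*, 2019.
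- M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.
- A. Galligo. À propos du théorème de préparation de Weierstrass. *Lecture Notes in Math.* 409, 1974.
- C. Ge et al. BiMix: A bivariate data mixing law for language model pretraining. Preprint, 2025.
- S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.
- F. Kang et al. AutoScale: Scale-aware data mixing for pre-training LLMs. Preprint, 2025.
- D. Kazhdan, T. Ziegler. Properties of high rank subvarieties of affine spaces. *Geom. Funct. Anal.*, 2020.
- E. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.
- M. Kumar, S. Saraf. Arithmetic circuits with locally low algebraic rank. *Theory of Computing*, 2017.
- Q. Liu et al. RegMix: Data mixture as regression for language model pre-training. *ICLR*, 2025.
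- Y. Mao, H. Du. Data mixing as mixture experiment. arXiv:2608.23922, 2026.
- A. Pandey, N. Saxena, A. Sinhababu. Algebraic independence over positive characteristic. *Comput. Complexity*, 2018.
- A. Patel, E. Riedl, D. Tseng. Moduli of linear slices of high degree smooth hypersurfaces. arXiv:2005.03689, 2020.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. When do data mixtures improve scaling laws? arXiv:2609.38011, 2026.
- J. Ye et al. Data mixing laws. *ICLR*, 2025.

## A Proofs for Section 3

### A.1 Definitions and Notation

Let $\mathbb A$ be the affine hull of $\Delta$, and let $V=\{w\in\mathbb R^\Omega:\sum_zw_z=0\}$. The unit ball of $V$ is $\Delta-\Delta$. Gradients are linear functionals on $V$. The rank $r$ equals the dimension of their span, because $f$ is invariant exactly along the directions that all its gradients annihilate.

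The derivative of the *law map* $D\mapsto f_D$ in the direction $(w_1,\dots,w_m)\in V^m$ is the function
$$
p\mapsto\sum_jp_j\langle\nabla f(Dp),w_j\rangle. \tag{1}
$$
Since the law map is polynomial, $d(m)$ is the maximum rank of this derivative over $\mathbb A^m$. The maximum is attained outside a proper algebraic subset.

For $A\in\mathbb A^a$, let $G(A)=\operatorname{span}\{\nabla f(Aq):q\in\triangle^{a-1}\}$. At $D=A$, expression (1) depends on each $w_j$ only modulo the annihilator $G(A)^\perp$. Hence
$$
\text{the rank of the law map at }A\text{ is at most }a\dim G(A). \tag{2}
$$
Let $\gamma(a)=\max_A\dim G(A)$. This maximum is attained wherever a certain nonzero polynomial minor does not vanish, and hence on a dense set. Choosing domains with independent gradients, and using (2), gives
$$
\gamma(a)\ge\max\{\min(a,r),\,d(a)/a\}. \tag{3}
$$

We use the Borsuk–Ulam theorem in the following form. If $K<n$, every continuous map from the unit sphere of an $n$-dimensional normed space to $\mathbb R^K$ takes the same value at some pair of antipodal points.

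### A.2 Proof for Theorem 1

**Lemma 1 (Random evaluations).** *Let $X$ be a semialgebraic set of nonzero polynomials of bounded degree on a simplex, with $\dim X\le e$. Draw $e+1$ points independently from a density on the simplex. Almost surely, no member of $X$ vanishes at all of them.*

*Proof.* Write $X$ as a finite union of connected analytic semialgebraic manifolds, and pick one polynomial from each. Almost surely none of these vanishes at the first point. Evaluation at that point is then a nonzero analytic function on each piece. The members of $X$ vanishing there therefore form a semialgebraic set of smaller dimension. Repeat. ∎

**Lemma 2 (Adaptive evaluations).** *Suppose that a deterministic method adaptively evaluates $K$ analytic functions at an unknown point of an analytic manifold of dimension greater than $K$. Every Borel set $Z$ whose points give pairwise distinct transcripts has measure zero.*

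*Proof.* We induct on $K$. If $K=0$, then $Z$ has at most one point. Otherwise, work on one connected component. If the first function is constant, discard it and apply the induction hypothesis.

If it is not constant, its differential is nonzero outside a null set. The remainder is covered by countably many charts in which the function is a coordinate. Each level set has dimension greater than $K-1$, so it meets $Z$ in a null set by induction. Fubini's theorem finishes the proof. ∎

**Proof of part (a).** Let $\mathcal L$ be the set of laws. Applying Lemma 1 to $(\mathcal L-f_D)\setminus\{0\}$ gives the upper bound.

For the lower bound, apply the constant rank theorem. Almost every $D$ has a neighborhood with analytic coordinates $(\xi,\zeta)$, where $\xi\in\mathbb R^{d(m)}$, in which the law is an injective function of $\xi$ alone. Fix $\zeta$ and the random seed. The values of $\xi$ on which the method succeeds give distinct transcripts. If it uses fewer than $d(m)$ runs, they form a null set by Lemma 2. Now integrate over $\zeta$ and the seed. ∎

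This lower bound allows a run to return any polynomial in $D$. It therefore also covers runs that use reference distributions.

**Proof of part (b).** Applying Lemma 1 to $(\mathcal L-\mathcal L)\setminus\{0\}$ gives $2d(m)+1$ mixes that distinguish all laws. This proves the upper bound.

For the lower bound we may assume that $f$ is nonconstant. Let $J=m-a-1$. By (3), it suffices to rule out a swarm of size $K<J\gamma(a)$.

Choose interior points $x,b\in\Delta$ with $\langle\nabla f(x),b-x\rangle>0$. Choose $A\in\Delta^a$ with $\dim G(A)=\gamma(a)$, so close to $(x,\dots,x)$ that
$$
\langle\nabla f(Aq),\,b-A_i\rangle>0\qquad\text{for all }q\in\triangle^{a-1}\text{ and all }i. \tag{4}
$$
Let $W$ be a complement of $G(A)^\perp$ in $V$, so that $\dim W=\gamma(a)$. For $w\in W^J$, define
$$
D^w=(A_1,\dots,A_a,\;b,\;b+w_1,\dots,b+w_J).
$$
Restrict $w$ to a sphere about zero so small that each $b\pm w_j$ lies in $\Delta$ and satisfies (4) in place of $b$. By Borsuk–Ulam, there is a $w\ne0$ for which $D^w$ and $D^{-w}$ give identical swarm scores.

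Choose $j$ with $w_j\ne0$. Since $w_j\notin G(A)^\perp$, there is a $q$ with $\langle\nabla f(Aq),w_j\rangle\ne0$. Exchanging $w$ and $-w$ if necessary, assume that this number is negative.

For small $t>0$, impose the cap $(1-t)q_i$ on $A_i$, the cap $t$ on $b$, the cap $t$ on $b\pm w_j$, and the cap zero elsewhere. Every feasible training distribution is within $O(t)$ of $Aq$. For small enough $t$, all the strict gradient inequalities above hold throughout both feasible sets.

In either instance, a minimizer fills the cap of every $A_i$. Otherwise $b$ or $b\pm w_j$ has positive weight, and moving some of it to an unfilled $A_i$ lowers the score. The remaining weight $t$ must go entirely to $b+w_j$ in $D^w$, and entirely to $b$ in $D^{-w}$. The two instances have the same swarm scores and no common minimizer, a contradiction. ∎

### A.3 Proof for Theorem 2

**Lemma 3 (Triangular perturbations).** *Let $f$ be $C^1$, let $s\le m$, and suppose that the gradients of $f$ span a space of dimension at least $s$. Then at some interior $D$, the derivative (1) is injective on a subspace of dimension $sm-\binom s2$.*

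*Proof.* Choose interior $D_1,\dots,D_s$ with independent gradients, and choose the other domains to be any interior points. Take $v_1,\dots,v_s\in V$ with $\langle\nabla f(D_i),v_l\rangle=\mathbf 1[i=l]$. Consider the perturbations
$$
w_j=\sum_{l\le\min(j,s)}\theta_{lj}v_l ,
$$
which have $sm-\binom s2$ free coefficients. Expression (1) becomes $\sum_{l\le s}\lambda_l(p)g_l(p)$, where
$$
\lambda_l(p)=\sum_{j\ge l}\theta_{lj}p_j,\qquad g_l(p)=\langle\nabla f(Dp),v_l\rangle .
$$
Suppose that this sum vanishes identically with $\theta\ne0$, and let $i$ be the first index with $\lambda_i\ne0$. Evaluating at the vertex $e_i$ gives $\lambda_i(e_i)=0$. We also have $\lambda_l(e_i)=0$ for $l>i$ by construction, and for $l<i$ by the choice of $i$.

At $p=(1-t)e_i+te_j$, the identity therefore reads $t\sum_l\lambda_l(e_j)g_l(p)=0$. Dividing by $t$ and letting $t\to0$ gives $\lambda_i(e_j)=0$. This holds for every $j$, which contradicts $\lambda_i\neq0$. ∎

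**Proof of Theorem 2.** Lemma 3 gives the lower bound. The law is a polynomial function of the $rm$ feature values of the domains, which gives the upper bound.

For sharpness, take $f(x)=\|Hx\|_2^2$ with $H:\mathbb A\to\mathbb R^r$ affine and onto. This is the score of a pipeline with $R=2$, and it has rank $r$. Its laws are quadratic forms of rank at most $s$, and these form a set of dimension $sm-\binom s2$.

For (a), if $r\le c$, then $K(m)\le cm+1\le c(m+1)$. If $r\ge c+1$, note that $m\ge c+1$ and that $sm-\binom s2$ increases with $s\le m$. Hence
$$
K(m)\ge(c+1)m-\binom{c+1}2>c(m+1).
$$
For (b), if $r\ge c+1$, then Theorem 1(b) with $a=c+1$ gives $K_{\rm opt}(m)\ge(c+1)(m-c-2)>c(m+1)$. ∎

### A.4 Proof for Theorem 3

For later use, we work with a function $F$ on a finite-dimensional real affine space $X$ that is *entire*, meaning that it equals its Taylor series about any point everywhere.

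Let $n=m-1$. Parametrize $X^m$ by $x=D_1$ and $v_j=D_{j+1}-D_1$. For $\alpha\in\mathbb N^n$, define
$$
T_\alpha(x,v_1,\dots,v_n)=\partial_{v_1}^{\alpha_1}\cdots\partial_{v_n}^{\alpha_n}F(x).
$$
Up to factorials, these are the Taylor coefficients of the law at its first vertex. The rank of the law map at a point is therefore the dimension of the span of the differentials $dT_\alpha$ there. Let $d$ be the maximum of this rank.

**Lemma 4 (A basis of low order in one domain).** *If $d<\binom{m+k}{k+1}$, there is a set $S$ of $d$ indices, all with $\alpha_n\le k$, such that the $dT_\alpha$ for $\alpha\in S$ are independent at some point.*

*Proof.* Let $\mathbb K$ be the fraction field of the real-analytic functions on $X^m$. By considering minors, a collection of differentials is independent over $\mathbb K$ exactly when it is independent at some point.

Write $\beta\prec\alpha$ if $\beta$ is smaller at the last coordinate where the two differ. This is a well-order, and it is preserved by translation. Call $\alpha$ *redundant* if there is a finite relation
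$$
dT_\alpha=\sum_{\beta\prec\alpha}\lambda_\beta\,dT_\beta,\qquad\lambda_\beta\in\mathbb K. \tag{5}
$$
Let $S$ be the set of indices that are not redundant. Their differentials form a basis of the $\mathbb K$-span of all the $dT_\alpha$, so $|S|=d$.

Consider the vector fields $E_j=v_j\cdot\partial/\partial x$ and, for $i<j$, $E_{ij}=v_j\cdot\partial/\partial v_i$. They satisfy
$$
E_jT_\alpha=T_{\alpha+e_j},\qquad E_{ij}T_\alpha=\alpha_i\,T_{\alpha-e_i+e_j}.
$$
The Lie derivative along a vector field $E$ commutes with the differential. Applying it to (5) gives
$$
d(ET_\alpha)=\sum_{\beta\prec\alpha}(E\lambda_\beta)\,dT_\beta+\sum_{\beta\prec\alpha}\lambda_\beta\,d(ET_\beta).
$$
Both $E_j$ and $E_{ij}$ translate indices upward in the order. So for $E=E_j$, and for $E=E_{ij}$ with $\alpha_i>0$, every index on the right precedes the index on the left. Redundancy is therefore preserved by two moves:

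- adding $e_j$;
- replacing $\alpha$ by $\alpha-e_i+e_j$, when $i<j$ and $\alpha_i>0$.

There are $\binom{n+k+1}{k+1}=\binom{m+k}{k+1}>d$ indices with $|\alpha|\le k+1$, so one of them is redundant. The second move shows that $|\alpha|e_n$ is redundant. The first then shows that every index whose last coordinate is at least $k+1$ is redundant. Thus $\alpha_n\le k$ for all $\alpha\in S$. ∎

**Lemma 5 (From a basis to features).** *Suppose that $|S|=d$, that $\alpha_n\le k$ on $S$, and that the $dT_\alpha$ for $\alpha\in S$ are independent at $(x^\circ,v^\circ)$. Put $y=x^\circ+v_n^\circ$. For $\alpha\in S$ and $1\le i\le\alpha_n$, define*
$$
Q_{\alpha,i}(u)=\binom{\alpha_n}{i}\,\partial_{v_1^\circ}^{\alpha_1}\cdots\partial_{v_{n-1}^\circ}^{\alpha_{n-1}}\,\partial_{v_n^\circ}^{\alpha_n-i}\,\partial_u^{\,i}F(x^\circ). \tag{6}
$$
*Then $F(x+v_n)=\psi\big((T_\alpha)_{\alpha\in S}\big)$ near $(x^\circ,v^\circ)$ for a unique analytic germ $\psi$. Moreover, for each $j$, the degree-$j$ Taylor term of $u\mapsto F(y+u)$ equals $\varphi_j(Q(u))$ for all $u$, where the polynomial $\varphi_j$ depends only on $S$ and $\psi$.*

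*Proof.* Extend $(T_\alpha)_{\alpha\in S}$ to analytic coordinates on a product neighborhood of the base point. Since the rank never exceeds $d$, every $dT_\beta$ is pointwise a combination of the $dT_\alpha$ with $\alpha\in S$. Every $T_\beta$ therefore depends only on these $d$ coordinates. So does the analytic function
$$
F(x+v_n)=\sum_{j\ge0}T_{je_n}/j! .
$$
This gives $\psi$, which is unique because the coordinates range over an open set.

Now fix $x=x^\circ$ and $v_j=v_j^\circ$ for $j<n$, and put $v_n=v_n^\circ+u$. By multilinearity, for small $u$,
$$
F(y+u)=\psi\Big(\Big(T_\alpha(x^\circ,v^\circ)+\sum_{i=1}^{\alpha_n}Q_{\alpha,i}(u)\Big)_{\alpha\in S}\Big).
$$
Expand $\psi$ in its power series. Each $Q_{\alpha,i}$ is homogeneous of degree $i\ge1$, so only finitely many terms have degree $j$ in $u$. Their sum is $\varphi_j(Q(u))$. Comparing terms of degree $j$ gives an identity between polynomials in $u$, which holds for all $u$. ∎

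**Proof of Theorem 3.** Apply Lemmas 4 and 5 to $f$ on $\mathbb A$. Since $f$ has degree at most $R$,
$$
f(x)=\sum_{j=0}^R\varphi_j\big(Q(x-y)\big)\qquad\text{for all }x\in\mathbb A .
$$
There are at most $k\,d(m)$ functions $Q_{\alpha,i}(x-y)$, each of degree at most $k$. This proves the representation. On $M$ domains, the law is a polynomial function of the coefficients of the restricted features. Each restricted feature has $\binom{M+k-1}k$ coefficients, which bounds $d(M)$.

For sharpness, take $f(x)=\sum_zx_z^{k+1}$, the probability that $k+1$ samples coincide. Its laws on $M$ domains are $\sum_z\lambda_z(p)^{k+1}$, where the linear forms $\lambda_z(p)=(Dp)_z$ sum to $\sum_jp_j$. Over $\mathbb A^M$ this is their only constraint.

Let $J=\binom{M+k-1}k$ and $N\ge J+2$. Choose $\lambda_1,\dots,\lambda_J$ whose $k$th powers span all forms of degree $k$. Use $\lambda_{J+1}$ to meet the constraint, and set the rest to zero. Perturb each $\lambda_z$ with $z\le J$ by an arbitrary linear form $\mu_z$, compensating in $\lambda_N=0$. The derivative of the law is $(k+1)\sum_{z\le J}\lambda_z^k\mu_z$, which ranges over all forms of degree $k+1$.

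Hence $d(M)=\binom{M+k}{k+1}$ whenever $N$ is large enough in terms of $M$, and in particular at $M=m$. A representation with $s$ features of order $k$ then needs $s\ge d(M)/J=(M+k)/(k+1)$. This is unbounded as $M$ and $N$ grow. ∎

**Proof of Corollary 1.** Let $k\ge1$ be the least integer such that $d(m_0)<\binom{m_0+k}{k+1}$ for some $m_0\ge2$. We have $k\le R$ because $d(2)\le R+1$. Applying Theorem 3 on each finite subset of $\Omega$ gives $d(m)\le k\,d(m_0)\binom{m+k-1}k$.

The lower bound $d(m)\ge\binom{m+k-1}k$ for $m\ge2$ follows from minimality when $k\ge2$, and from Theorem 2 when $k=1$. Theorem 1(a) transfers both bounds to $K(m)$. A nonconstant linear feature has exponent one, and $\sum_zx_z^k$ has exponent $k$ for $k\ge2$. ∎

### A.5 Proof for Theorem 4

Set $\rho=1$ for a fixed swarm, and $\rho=\min\{1,\sqrt{8\delta/L}\}$ for an adaptive method that tolerates errors of size $\delta$.

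**Lemma 6 (Influence matrices are nearly singular).** *Suppose that $\|\nabla^2f\|\le L$ on $\Delta$, and that a method with $K$ runs on $m$ domains ranks to within $\eta\le\rho L/2$. Let $A\in\Delta^a$, let $x_1,\dots,x_s$ lie in its convex hull, and let $w_1,\dots,w_s\in V$ have norm at most one. If $K<s(m-a-1)$, then the matrix $\Gamma_{il}=\langle\nabla f(x_i),w_l\rangle$ satisfies*
$$
\|\Gamma\lambda\|_\infty\le2s\sqrt{2L\eta/\rho}\qquad\text{for some }\lambda\text{ with }\|\lambda\|_\infty=1 .
$$

*Proof.* Write $w_l=y_l-z_l$ with $y_l,z_l\in\Delta$, and put
$$
b=\frac1{2s}\sum_l(y_l+z_l),\qquad v(\lambda)=\frac1{2s}\sum_l\lambda_lw_l .
$$
If $\|\lambda\|_\infty\le1$, then $b+v(\lambda)\in\Delta$ and $\|v(\lambda)\|\le\frac12$. Let $J=m-a-1$. For $\Lambda=(\lambda^1,\dots,\lambda^J)\in[-1,1]^{sJ}$, define
$$
D^\Lambda=\big(A_1,\dots,A_a,\;b,\;b+\rho v(\lambda^1),\dots,b+\rho v(\lambda^J)\big).
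$$

We first find $\Lambda$ with $\|\Lambda\|_\infty=1$ such that the method can see the same scores on $D^\Lambda$ and $D^{-\Lambda}$. For a fixed swarm, this follows from Borsuk–Ulam.

For an adaptive method, run it on $D^0$ with exact scores. The derivatives in $\Lambda$ of these $K<sJ$ scores at $\Lambda=0$ have a common null vector, which we scale so that $\|\Lambda\|_\infty=1$. Passing to $D^{\pm\Lambda}$ moves each queried distribution by at most $\rho/2$. It therefore changes each score by at most $L\rho^2/8\le\delta$. The transcript for $D^0$ is thus admissible for both instances.

Choose $j$ with $\|\lambda^j\|_\infty=1$. Fix $i$, and write $v=v(\lambda^j)$ and $g=\langle\nabla f(x_i),v\rangle$. Compare two mixes that put weight $1-t$ on $x_i$, using the domains in $A$. One puts the remaining weight on the $j$th perturbed domain, and the other puts it on $b$. In $D^{\pm\Lambda}$, their scores differ by
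$$
f\big((1-t)x_i+t(b\pm\rho v)\big)-f\big((1-t)x_i+tb\big)=\pm t\rho\,(g+e_\pm).
$$
Here $|e_\pm|\le Lt/2$, since the segment between the two distributions stays within distance $t$ of $x_i$.

The method cannot order this pair correctly in both instances if $t\rho(|g|-Lt/2)>\eta$. Hence $|g|\le\eta/(t\rho)+Lt/2$. Taking $t=\sqrt{2\eta/(\rho L)}\le1$ gives $|g|\le\sqrt{2L\eta/\rho}$. Finally, $(\Gamma\lambda^j)_i=2sg$. ∎

**Proof of part (a).** Choose $x_1,\dots,x_c\in\Delta$ and $w_1,\dots,w_c$ in the unit ball of $V$ to maximize
$$
\omega=\big|\det\big(\langle\nabla f(x_i),w_l\rangle\big)_{i,l=1}^c\big| .
$$
If $\omega=0$, then $r<c$ and we are done. Otherwise, define $Q_i(x)=\langle\nabla f(x_i),x-x_1\rangle$.

Let $y,z\in\Delta$ have the same feature values, and put $w_0=y-z$. By the mean value theorem, there is an $x_0\in\Delta$ with $g:=f(y)-f(z)=\langle\nabla f(x_0),w_0\rangle$. Assume that $g\ne0$, and form the matrix $\Gamma=(\langle\nabla f(x_i),w_l\rangle)_{i,l=0}^c$.

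Its first column is $(g,0,\dots,0)^\top$, so $|\det\Gamma|=|g|\omega$. By maximality, all its $c\times c$ minors have absolute value at most $\omega$. Every entry of $\Gamma^{-1}$ therefore has absolute value at most $1/|g|$. Lemma 6 with $a=s=c+1$ gives
$$
1=\|\lambda\|_\infty\le\frac{c+1}{|g|}\,\|\Gamma\lambda\|_\infty\le\frac{2(c+1)^2}{|g|}\sqrt{2L\eta/\rho}.
$$
So $f$ varies by at most $2(c+1)^2\sqrt{2L\eta/\rho}$ on each fiber of $(Q_1,\dots,Q_c)$. Let $\varphi$ be the midpoint of its range on that fiber. ∎

**Proof of part (b).** Suppose that the claim fails. Then there are counterexamples $f_\nu$ on simplices $\Delta_\nu$ with $\eta_\nu\to0$ and, after passing to a subsequence, a common $K$. All limits below are taken along one free ultrafilter on the indices $\nu$.

*Step 1: The limit function.* Let $\mathbb A_\infty$ be the affine space of sequences $(x_\nu)$ with $x_\nu\in\mathbb A_\nu$ and $\sup_\nu\|x_\nu\|_1<\infty$. Let $\Delta_\infty$ consist of the sequences of distributions. Taylor expansion shows that
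$$
\|\nabla^jf_\nu\|\le B^je^{Bt}\quad\text{within distance }t\text{ of }\Delta_\nu. \tag{7}
$$
Thus the Taylor series of the $f_\nu$ converge on bounded sets, uniformly in $\nu$. It follows that $F(x)=\lim f_\nu(x_\nu)$ exists and is entire on each finite-dimensional affine subspace. Its directional derivatives are the limits of those of $f_\nu$.

Call a subspace *admissible* if it is the affine hull of finitely many points of $\Delta_\infty$. Splitting into positive and negative parts writes every point of $\mathbb A_\infty$ as $(1+C)y-Cz$, for a constant $C>0$ and $y,z\in\Delta_\infty$. Any admissible subspace can therefore be enlarged to one that contains a given point.

*Step 2: The rank bound.* Apply Lemma 6 on $2m+1$ domains with $a=m$, $s=\lfloor K/m\rfloor+1$ and $L=B^2$, and take limits. For $A\in\Delta_\infty^m$, every $s\times s$ matrix of directional derivatives of $F$ at points of the convex hull of $A$ is singular.

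Let $X$ be admissible. By (2), the law map of $F|_X$ has rank at most $m(s-1)\le K$ on $(X\cap\Delta_\infty)^m$. This set has nonempty interior in $X^m$, so by analyticity the bound holds on all of $X^m$.

*Step 3: One representation on the whole space.* Choose an admissible $X$ whose maximum rank $d\le K$ is as large as possible. Lemma 4 gives a set $S$ and a base point in $X^m$.

On every admissible $X'\supseteq X$, the same differentials remain independent at that point, and the maximum rank is still $d$. Lemma 5 therefore applies on $X'$. It gives the same germ $\psi$, by restriction to $X$ and uniqueness. Hence the degree-$j$ Taylor term of $F$ at $y$ equals $\varphi_j(Q(x-y))$ for every $x\in\mathbb A_\infty$, with fixed polynomials $\varphi_j$.

The distances $\|x_\nu-y_\nu\|$ are bounded uniformly over $x\in\Delta_\infty$ and $\nu$. By (7), some partial sum $\varphi=\sum_{j\le J}\varphi_j$ satisfies
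$$
|F(x)-\varphi(Q(x-y))|\le\varepsilon/2\qquad\text{for all }x\in\Delta_\infty. \tag{8}
$$

*Step 4: Returning to the sequence.* Formula (6), with $f_\nu$ and the $\nu$th components of the base point, defines at most $kK$ features $Q^\nu(\,\cdot-y_\nu)$ of order $k$ on $\Delta_\nu$. Since $f_\nu$ is a counterexample, there is an $x_\nu\in\Delta_\nu$ with
$$
|f_\nu(x_\nu)-\varphi(Q^\nu(x_\nu-y_\nu))|>\varepsilon .
$$
Taking the limit contradicts (8). ∎

## B Proofs for Section 4

### B.1 Proof for Theorem 5

We first note that a four-parameter regression family cannot contain a $C^1$ family, defined on an open subset of $\mathbb R^5$, whose five partial derivatives at some parameter are linearly independent functions of $p$. Otherwise, we could choose five mixes at which these derivatives form an invertible matrix. The values at those mixes would fill an open subset of $\mathbb R^5$. But a locally Lipschitz image of a subset of $\mathbb R^4$ has measure zero in $\mathbb R^5$.

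If $r\ge2$, Lemma 3 with $m=3$ and $s=2$ supplies such a family. Hence $r\le1$. A constant $f$ is a linear feature, so assume that $f=\varphi(Q)$, where $Q$ is a linear feature with range $I$ and $\varphi$ is smooth and nonconstant on $I$.

Every $t\in I^3$ is the vector of feature values of some domain set. The valid family therefore contains the five-parameter family $\beta\varphi(t^\top p)+\kappa$. For interior $t$, the functions
$$
1,\qquad\varphi(t^\top p),\qquad p_j\,\varphi'(t^\top p)\quad(j=1,2,3)
$$
must then be linearly dependent. Dependence is a closed condition in $t$, so we may take $t_1$ and $t_2$ to be the endpoints of $I$. We obtain a nontrivial relation
$$
\lambda(p)\,\varphi'(t^\top p)=b_1\varphi(t^\top p)+b_0
$$
with $\lambda$ linear. Since $\varphi$ is nonconstant, $\lambda\ne0$. On the nonempty open set where $\varphi'(t^\top p)\ne0$, the relation makes $\lambda(p)$ a function of $t^\top p$. Hence $\lambda(p)=a_0+a_1t^\top p$ on the simplex, with $(a_0,a_1)\ne0$, and
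$$
(a_0+a_1\sigma)\,\varphi'(\sigma)=b_1\varphi(\sigma)+b_0\qquad\text{for all }\sigma\in I .
$$

If $a_1=0$, then $\varphi$ is affine when $b_1=0$, and a constant plus an exponential otherwise.

If $a_1\ne0$, put $\sigma_0=-a_0/a_1$ and $\tau=b_1/a_1$. On each side of $\sigma_0$, the solution is $\kappa+\beta|\sigma-\sigma_0|^\tau$ when $\tau\ne0$, and $\kappa+\beta\log|\sigma-\sigma_0|$ when $\tau=0$. If $\sigma_0\notin I$, replace $Q$ by the positive linear feature $|Q-\sigma_0|$. If $\sigma_0\in I$, smoothness and nonconstancy force $\tau$ to be a positive integer and $\varphi(\sigma)=\kappa+\beta(\sigma-\sigma_0)^\tau$ throughout $I$. This gives the four forms.

For the converse, use the families
$$
A^\top p,\qquad\kappa\pm\exp(A^\top p),\qquad\kappa\pm(A^\top p)^\tau,\qquad\beta\log(A^\top p),
$$
with the sign and $\tau$ fixed, and with $A$ positive where needed. Each has at most $m+1$ parameters. In each case, any scale or offset that is not listed as a parameter can be absorbed into $A$. ∎

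### B.2 Proof for Corollary 2

Write $f=\varphi\circ H$, where $H:\mathbb A\to\mathbb R^r$ is affine and onto. By minimality of $r$, the polynomial $\varphi$ is not invariant along any nonzero direction. It therefore has no nonzero period.

Draw reference distributions $x_1,\dots,x_{r+1}$ independently from a density on $\Delta$. For each new domain $D'$, run the pipeline on $\frac12x_i+\frac12D'$ for every $i$. Let $\xi=HD'$. The polynomials
$$
x\mapsto\varphi\Big(\frac{Hx+\xi'}2\Big)-\varphi\Big(\frac{Hx+\xi}2\Big),\qquad\xi'\in\mathbb R^r\setminus\{\xi\},
$$
are nonzero and form a semialgebraic set of dimension at most $r$. By Lemma 1, the $r+1$ scores determine $\xi$ almost surely. This holds simultaneously for the countably many domains in the sequence. After any update, the law is $\varphi(\sum_jp_jHD_j)$, which is computed from the stored vectors.

Conversely, suppose that $c<r$ runs per domain always suffice. Adding $m$ domains one at a time and applying Theorem 1(a) gives $d(m)\le cm$ for every $m$. For large $m$, this contradicts the bound $d(m)\ge rm-\binom r2$ of Theorem 2. ∎
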